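\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}
\def\R{\mathbb R}\def\E{\mathbb E}
\def\cN{\mathcal N}\def\cG{\mathcal G}\def\cL{\mathcal L}\def\cO{\mathcal O}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\bl{\boldsymbol\lambda}\def\bP{\mathbf P}
\def\norm#1{\|#1\|}\def\ip#1{\langle#1\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\allowdisplaybreaks
\title{Optimal Dependence on the Network Size in Asynchronous Distributed Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
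We study consensus optimization among $N$ agents with private composite objectives and private nonlinear convex constraints, when one random agent wakes up at a time. Abolfazli, Jalilzadeh and Yazdandoost Hamedani gave the rate $\cO(N/K)$ after $K$ wake-ups. We give a method with rate $\cO(\Lambda^2/K^2+\Lambda/K)$ for suboptimality, infeasibility and consensus violation, where $\Lambda$ is $\sqrt N$ plus an explicit network latency and the smoothness constants enter only the first term. A wake-up still costs at most one oracle call and a constant number of transmitted vectors. We also prove a lower bound for all randomized methods. It matches both terms up to constants on complete graphs, paths, grids, and grids of cliques. On a chain of $q$ cliques, for example, the optimal $\Lambda$ is of order $\sqrt N+q^2$, while every synchronous method has a factor of order at least $Nq$.
\end{abstract}

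\section{Introduction}
Let $N\ge2$ agents occupy the vertices $\cN=\{1,\dots,N\}$ of a connected undirected graph $\cG$. Their task is to solve
\begin{equation}\label{eq:P}
\varphi^*\triangleq\min_{x\in\R^n}\ \sum_{i\in\cN}\varphi_i(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i\in\cN,\qquad \varphi_i\triangleq f_i+\rho_i .
\end{equation}
The functions $f_i$ and $g_i:\R^n\to\R^{m_i}$ are smooth and convex, and the convex function $\rho_i$ is accessed through its proximal map. All three are private to agent $i$, which can talk only to its neighbors. Target localization by sensors, chance-constrained control design and scenario-based robust optimization have this form \cite{AJH}.

When the agents run on independent clocks, a natural measure of cost is the total number $K$ of wake-ups. One synchronous iteration counts as $N$ of them. A rate of $\cO(N/K)$ therefore says that an asynchronous method keeps pace with a synchronous one. We show that an asynchronous method can be much faster, because information can cross many edges in the time it takes a typical agent to wake once.

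\subsection{Literature Review}
Synchronous primal-dual methods for consensus problems with private constraints are developed in \cite{AH16,HA19}. For smooth objectives, \cite{LOZ} obtains an accelerated dependence on the smoothness constant, also synchronously. Lower bounds for synchronous networks are in \cite{AS15,Sca17,Sca18}.

The closest work is the AD-APD method of \cite{AJH}. Theorem V.1 there bounds an expected Lagrangian gap for \eqref{eq:P} by $\cO(N/(K+N-1))$, and its corollary transfers the bound to suboptimality, infeasibility and consensus violation. We know of no better rate for \eqref{eq:P} in this model. Without functional constraints, Lan and Zhou \cite{LZ} need $\cO(Nd/\epsilon)$ activations for accuracy $\epsilon$, where $d$ is the maximum degree. Constraint sets on directed graphs are treated in \cite{SP}. The speedups of \cite{EHM,TR} concern heterogeneous delays in unconstrained problems.

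In centralized finite-sum optimization, Woodworth and Srebro \cite{WS} showed that randomization replaces a factor $N$ by $\sqrt N$, using smoothing \cite{Nes05} followed by accelerated variance reduction. Allen-Zhu \cite{Kat} showed that acceleration is compatible with mini-batches of size $\sqrt N$. Variance reduction for constrained problems is studied in \cite{MR,LGA,GB}, the first two through penalties. These methods may query any component at any time, which our agents cannot do.

\section{Contributions}
We propose an asynchronous distributed accelerated variance-reduced method (AD-AVR). Its expected error per agent after $K$ wake-ups is at most a constant times
\begin{equation}\label{eq:eps}
\epsilon_K(\Lambda)\triangleq\frac{LR^2\Lambda^2}{K^2}+\frac{GR\Lambda}{K},\qquad\Lambda=\sqrt N+\ell .
\end{equation}
Here $L$ measures smoothness, $R$ the initial distance, $G$ the size of the optimal subgradients and multipliers, and $\ell$ the latency of the network. In this notation, the bound of \cite{AJH} with a mixing matrix of spectral gap $1/\chi$ is, in the worst case, at least of order $(N/K)(LR^2+\chi GR)$.

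We also prove a lower bound of the form \eqref{eq:eps} on every graph. It holds even for methods that know all wake-up times and send messages of unlimited length. The table lists the orders of the coefficient of $GR/K$.
\begin{center}
\begin{tabular}{l|c|c|c|c}
Network & AD-APD \cite{AJH} & Synchronous, at least & AD-AVR & Any method, at least\\\hline
Complete graph & $N$ & $N$ & $\sqrt N$ & $\sqrt N$\\
Chain of $q$ cliques & $Nq^2$ & $Nq$ & $\sqrt N+q^2$ & $\sqrt N+q^2$\\
Square grid of $q$ cliques & $Nq$ & $N\sqrt q$ & $\sqrt N+q^{3/2}$ & $\sqrt N+q^{3/2}$\\
$d$-regular expander & $N$ & $N$ & $\sqrt N+\frac Nd\ln N$ & $\sqrt N+\frac Nd$
\end{tabular}
\end{center}
In the first three rows AD-AVR uses no global clock, wake-up counter or shared randomness. In the last row the agents draw their waiting times from a common seed. Thus the order $1/K$ in \cite{AJH} cannot be improved, but the factor $N$ and the dependence on smoothness can. Remark \ref{rem:limits} states the limits of the comparison.

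{\bf Organization of the paper.} Section \ref{sec:pre} fixes the model and Section \ref{sec:method} describes the method. Section \ref{sec:conv} proves the rate and Section \ref{sec:low} the lower bound.

\section{Preliminaries}\label{sec:pre}
\begin{assumption}\label{as:1}
Each $\rho_i$ is proper, closed and convex. The function $f_i$ and the components of $g_i$ are convex and differentiable on $\R^n$. The gradient $\nabla f_i$ and the Jacobian $Jg_i$ are Lipschitz with constants $L_i^f$ and $L_i^g$.
\end{assumption}

\subsection{Notations}
Norms are Euclidean for vectors and spectral for matrices, and $\Pi_S$ is the projection onto $S$. We write $\avg_i=\frac1N\sum_{i\in\cN}$ and $D_f(u,x)=f(u)-f(x)-\ip{\nabla f(x),u-x}$. For $\bx=[x_i]_{i\in\cN}$, put $\varphi(\bx)=\sum_i\varphi_i(x_i)$, $g(\bx)=[g_i(x_i)]_i$ and $\bP\bx=[x_i-\avg_jx_j]_i$. The letter $c$ denotes a positive absolute constant that may change from line to line.

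\subsection{Communication network}
\begin{assumption}\label{as:2}
The agents sleep for independent exponential times of a common rate. Hence the agents $i_1,i_2,\dots$ that wake at successive \emph{ticks} are independent and uniform on $\cN$.
\end{assumption}
An awake agent reads the last message posted by each neighbor, computes, and posts one message. A sleeping agent does nothing.

\begin{defn}\label{def:lat}
The \emph{latency} $\ell$ is either of the following numbers, and $\Lambda\triangleq\sqrt N+\ell$.

(a) Partition $\cN$ into $q$ cliques, called \emph{cells}, each with at least $\omega$ agents. Arrange the cells in a rooted tree of depth $H$ so that the union of each cell with its parent is a clique. Then $\ell=\frac N\omega(1+H+\ln q)$.

(b) If the waiting times are drawn from a common seed, so that all agents know $(i_k)$, one may take $\ell=\frac Nh\ln N$. Here $h$ is the edge expansion of $\cG$: the minimum, over $1\le|S|\le N/2$, of the number of edges leaving $S$ divided by $|S|$.
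\end{defn}
Option (a) is available on every graph, since a spanning tree with $\omega=1$ qualifies. Regarding (b), AD-APD also uses information on the global order of wake-ups: its momentum term depends on which agent woke at the previous tick.

\subsection{Problem Reformulation}
Giving each agent a copy of $x$ leads to the Lagrangian
\[
\cL(\bx,\by,\bl)\triangleq\varphi(\bx)+\ip{\by,g(\bx)}+\ip{\bl,\bP\bx},\qquad\by\ge0 .
\]
The Lagrangian of \cite{AJH}, with consensus matrix $\mathbf V=\mathbf V\bP$, is obtained by substituting $\mathbf V^\top\bl$ for $\bl$. We assume that a saddle point exists, in the following form.

\begin{assumption}\label{as:3}
There are $x^*$, $\by^*\ge0$ and $u_i^*\in\partial\rho_i(x^*)$ with $g_i(x^*)\le0$, $\ip{y_i^*,g_i(x^*)}=0$ and
\begin{equation}\label{eq:kkt}
\textstyle\sum_i\big(\nabla f_i(x^*)+u_i^*+Jg_i(x^*)^\top y_i^*\big)=0 .
\end{equation}
The agents know a ball $X=\{x:\norm{x-x^0}\le R\}$ containing $x^*$, with $R>0$, and positive constants $B,C,L,G$ such that
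\begin{gather*}
\norm{\by^*}\le B,\qquad\sup_X\norm{Jg_i}\le C,\qquad L_i^f+2BL_i^g\le L,\\
CB\le\sqrt N\,G,\qquad\avg_i\big(\norm{\nabla f_i(x^*)}+\norm{u_i^*}\big)^2\le G^2 .
\end{gather*}
\end{assumption}
Such constants exist whenever a saddle point does. In particular, $\rho_i$ may be an indicator function. We combine suboptimality, infeasibility and consensus violation in
\[
\Err(\bx)\triangleq\frac{|\varphi(\bx)-\varphi^*|}N+\frac BN\norm{[g(\bx)]_+}+\frac G{\sqrt N}\norm{\bP\bx}+\frac LN\norm{\bP\bx}^2 .
\]

\section{Proposed Method}\label{sec:method}
The method runs for $T$ rounds on a smoothed problem \cite{Nes05}. Let $\beta=L+GT/R$, $M=3\beta$ and $Y_i=\{y\in\R_+^{m_i}:\norm y\le2B\}$. Define
\begin{gather*}
\rho_i^\beta(x)=\min_u\big\{\rho_i(u)+\tfrac\beta2\norm{u-x}^2\big\},\qquad
\psi_i(u)=\max_{y\in Y_i}\big\{\ip{y,u}-\tfrac{C^2}{2\beta}\norm y^2\big\},\\
F_i=f_i+\rho_i^\beta+\psi_i\circ g_i,\qquad F=\avg_iF_i .
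\end{gather*}
With $y_i(x)\triangleq\nabla\psi_i(g_i(x))=\Pi_{Y_i}(\beta g_i(x)/C^2)$, one local oracle call gives
\[
\nabla F_i(x)=\nabla f_i(x)+\beta\big(x-\prox_{\rho_i/\beta}(x)\big)+Jg_i(x)^\top y_i(x).
\]
Set $p=\frac12\min\{1,\Lambda/N\}$, $\eta=p/16$, $A_0=1$, and
\[
a_t=\min\{\eta A_t,\sqrt{A_t}\},\quad A_{t+1}=A_t+a_t,\quad\gamma_t=(1-\eta)A_t-a_t,\quad\alpha_t=\frac{\eta A_t+a_t}{A_{t+1}} .
\]
The weights $\theta_0=(1+a_0)/A_T$ and $\theta_t=a_t/A_T$, $1\le t<T$, sum to one.

Agent $i$ stores the last gradient $s_i$ that it computed, initially $0$. A \emph{root} stores $\bar s=\avg_is_i$ and three points, initially $z^0=v^0=w^0=x^0$. Round $t$ begins when the root announces
\begin{equation}\label{eq:x}
x^t=(2a_tz^t+\gamma_tv^t+\eta A_tw^t)/A_{t+1}.
\end{equation}
About $pN$ agents \emph{answer}: each returns $\nabla F_i(x^t)-s_i$ and replaces $s_i$ by $\nabla F_i(x^t)$. The root receives the sum $\Sigma$ of the answers and sets
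\begin{equation}\label{eq:upd}
\begin{gathered}
\zeta^t=\bar s+\frac\Sigma{pN},\qquad\bar s\gets\bar s+\frac\Sigma N,\qquad z^{t+1}=\Pi_X\Big(z^t-\frac{a_t\zeta^t}{1026M}\Big),\\
v^{t+1}=(2a_tz^{t+1}+\gamma_tv^t+\eta A_tw^t)/A_{t+1},\qquad w^{t+1}=(1-\alpha_t)w^t+\alpha_tv^t .
\end{gathered}
\end{equation}
For $t=T$ it announces $\hat x=(v^T+w^T)/2$ in place of \eqref{eq:x}. All these points lie in $X$.

The estimator $\zeta^t$ is that of SAGA \cite{SAGA}, and $w^t$ plays the role of the anchor in Katyusha \cite{Kat}. See \cite{SSNM} for a different acceleration of SAGA. No gradient is evaluated at $w^t$, so no round has to wait for all agents.

{\bf Implementation (a).} Each cell keeps a \emph{record}: a round number $t$, the announced point, a quota $b$, a partial sum $\Sigma$, and a flag, open or closed. The record of the root cell also holds $z,v,w,\bar s$. The current record of a cell is the one with the highest version number among its members' messages. By the clique condition, an awake agent can read the current records of its cell, its parent and its children. To \emph{open} a round in a cell $Q$, set $\Sigma=0$ and draw $b\in\{\lfloor p|Q|\rfloor,\lceil p|Q|\rceil\}$ with mean $p|Q|$. Initially round $0$ is open in the root cell, and the other cells have closed round $-1$.

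\begin{algorithm}
\caption{AD-AVR at agent $i$, implementation (a)}\label{alg}
\begin{algorithmic}
\STATE {\bf Initialize:} $\bar x_i\gets\prox_{\rho_i/\beta}(x^0)$ and $s_i,\bar y_i,\bar\lambda_i\gets0$
\STATE \texttt{IDLE}: sleep until the local clock rings
\STATE \texttt{AWAKE}: read the records of the own cell, its parent and its children
\IF{the parent is in a later round}
\STATE copy its round number and point, and open that round
\ELSIF{$t=T$}
\STATE $\bar x_i\gets\prox_{\rho_i/\beta}(\hat x)$
\ELSIF{round $t$ is open}
\IF{$b>0$ and $i$ has not answered in round $t$}
\STATE $\Sigma\gets\Sigma+\nabla F_i(x^t)-s_i$,\quad$s_i\gets\nabla F_i(x^t)$,\quad$b\gets b-1$
\STATE $\bar y_i\gets\bar y_i+\theta_ty_i(x^t)/p$,\quad$\bar\lambda_i\gets\bar\lambda_i-\theta_ts_i/p$
\ENDIF
\IF{$b=0$ and every child has closed round $t$}
\STATE add the children's sums to $\Sigma$ and close round $t$
\STATE in the root cell, apply \eqref{eq:upd}, announce the next point and open round $t+1$
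\ENDIF
\ENDIF
\STATE post the record with the next version number and return to \texttt{IDLE}
\end{algorithmic}
\end{algorithm}

{\bf Implementation (b).} A note is \emph{flooded} if every awake agent that can read it reposts it. A round has three stages. First, the root's state, with a quota $b$ drawn as above for $Q=\cN$, is flooded until every agent can read it. Second, the next $b$ distinct agents to wake answer. Third, the network waits until every agent could have read every answer, had the answers been flooded. The next agent to wake becomes the root and applies \eqref{eq:upd}.

The answers need not actually be flooded. Join tick $k$ to a later tick $k'$ if the message posted at $k$ is read at $k'$, where an agent also reads its own last message. Every answering tick has a path to the final tick of the round. Knowing $(i_k)$, the agents select by a fixed rule a tree of such paths and add up the answers along it. The local updates and outputs are those of Algorithm \ref{alg}.

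In both implementations a message consists of at most six vectors in $\R^n$ and a constant number of scalars.

\section{Convergence Analysis}\label{sec:conv}
We state the rate first and then prove it through four lemmas.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,c_1$ with the following property. Let Assumptions \ref{as:1}--\ref{as:3} hold, let $K\ge c_1(\Lambda+N\ln N)$, and run AD-AVR with $T=\lfloor K/(8c_0\Lambda)\rfloor$. Then the points $\bar\bx^K$ held by the agents after $K$ ticks satisfy
\begin{equation}\label{eq:main}
\E\Err(\bar\bx^K)\le c\Big(\frac{LR^2\Lambda^2}{K^2}+\frac{GR\Lambda}K\Big)=c\,\epsilon_K(\Lambda).
\end{equation}
With probability at least $1-e^{-2T}-Ne^{-K/(2N)}$, all agents hold their final outputs $(\bar\bx,\bar\by,\bar\bl)$ by tick $K$. For any fixed $(\bx,\by,\bl)$ with $\by\ge0$ and $\avg_ix_i\in X$, these outputs satisfy
\begin{equation}\label{eq:gap}
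\frac1N\E\big[\cL(\bar\bx,\by,\bl)-\cL(\bx,\bar\by,\bar\bl)\big]\le c\Big(1+\frac{\norm\by}B+\frac{\norm\bl}{\sqrt NG}\Big)\epsilon_K(\Lambda).
\end{equation}
\end{theorem}
The proof is in Section \ref{sec:proof}. Solving \eqref{eq:main} for $K$ gives the following.
\begin{corollary}
An expected error $\E\Err\le\epsilon$ is reached within
$\cO\big(N\ln N+\Lambda(1+\sqrt{LR^2/\epsilon}+GR/\epsilon)\big)$ wake-ups.
\end{corollary}

We use the standard fact \cite[Theorem 2.1.5]{Nes04} that a convex function $f$ whose gradient is $L'$-Lipschitz on the whole space satisfies
\begin{equation}\label{eq:coco}
\norm{\nabla f(u)-\nabla f(x)}^2\le2L'D_f(u,x).
\end{equation}

\begin{lemma}\label{lem:smooth}
Each $F_i$ is convex, $F(x^*)\le\varphi^*/N$, and $\avg_i\norm{\nabla F_i(x^*)}^2\le G^2$. For $x\in X$,
\begin{align}
\norm{\nabla F_i(u)-\nabla F_i(x)}^2&\le2MD_{F_i}(u,x)&&(u\in X),\label{eq:Fcoco}\\
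F_i(x)+\ip{\nabla F_i(x),u-x}&\le\varphi_i(u)+\ip{y_i(x),g_i(u)}&&(u\in\R^n).\label{eq:minor}
\end{align}
Moreover, $\nabla F_i$ is $M$-Lipschitz on $X$.
\end{lemma}
\begin{proof}
The function $\psi_i$ is convex, nonnegative and nondecreasing, with a $(\beta/C^2)$-Lipschitz gradient. Hence $F_i$ is convex. Since $g_i(x^*)\le0$, both $\psi_i(g_i(x^*))$ and $y_i(x^*)$ vanish, and so $F_i(x^*)\le\varphi_i(x^*)$. As $x^*=\prox_{\rho_i/\beta}(x^*+u_i^*/\beta)$, nonexpansiveness gives $\norm{\nabla\rho_i^\beta(x^*)}\le\norm{u_i^*}$. This proves the claims at $x^*$.

Fix $x$ and let $\tilde f=f_i+\rho_i^\beta+\ip{y_i(x),g_i(\cdot)}$, a convex function with an $(L+\beta)$-Lipschitz gradient. We have $F_i(x)\le\tilde f(x)$, $\nabla F_i(x)=\nabla\tilde f(x)$ and $\rho_i^\beta\le\rho_i$, which give \eqref{eq:minor}. Also
\begin{align*}
D_{F_i}(u,x)&=D_{\tilde f}(u,x)+D_{\psi_i}(g_i(u),g_i(x)),\\
\nabla F_i(u)-\nabla F_i(x)&=\nabla\tilde f(u)-\nabla\tilde f(x)+Jg_i(u)^\top(y_i(u)-y_i(x)).
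\end{align*}
By \eqref{eq:coco}, the last vector has norm at most $\sqrt{2(L+\beta)D_{\tilde f}}+\sqrt{2\beta D_{\psi_i}}$. Cauchy--Schwarz and $L+2\beta\le M$ give \eqref{eq:Fcoco}. Adding \eqref{eq:Fcoco} to its copy with $u$ and $x$ exchanged gives the Lipschitz bound.
\end{proof}

The next lemma converts accuracy for $F$ into accuracy for \eqref{eq:P}.
\begin{lemma}\label{lem:transfer}
Let $x\in X$, $x_i=\prox_{\rho_i/\beta}(x)$ and $\varepsilon=F(x)-\varphi^*/N+4G^2/\beta$. Then $\varepsilon\ge0$ and $\Err([x_i]_i)\le14\varepsilon$.
\end{lemma}
\begin{proof}
Put $r^2=\avg_i\norm{x_i-x}^2$, $\hat g=[g_i(x)]_i$, $\iota=\frac BN\norm{[\hat g]_+}$, $D=\avg_iD_{f_i}(x,x^*)$ and $O=\avg_i(f_i(x)+\rho_i(x_i))-\varphi^*/N$. Convexity, complementarity and \eqref{eq:kkt} give
\begin{equation}\label{eq:O}
O+\tfrac1N\ip{\by^*,\hat g}\ge D+\avg_i\ip{u_i^*,x_i-x}\ge D-Gr .
\end{equation}
In the definition of the $\psi_i$, insert $\by=\by^*+B[\hat g]_+/\norm{[\hat g]_+}$, or $\by=\by^*$ if $[\hat g]_+=0$. Since $\norm\by\le2B$ and $C^2B^2\le NG^2$,
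\[
F(x)-\varphi^*/N\ge O+\tfrac\beta2r^2+\tfrac1N\ip{\by^*,\hat g}+\iota-2G^2/\beta .
\]
Using \eqref{eq:O} and $Gr\le\beta r^2/4+G^2/\beta$, we get $\varepsilon\ge D+\iota+\beta r^2/4+G^2/\beta$. Therefore $D\le\varepsilon$, $\iota+Gr\le\varepsilon$ and $Lr^2\le4\varepsilon$.

Clearly $O\le\varepsilon$, and \eqref{eq:O} gives $O\ge-Gr-\iota\ge-\varepsilon$. By \eqref{eq:coco}, the root mean square of $\norm{\nabla f_i(x)}$ is at most $G+\sqrt{2LD}$. Thus
\[
|\avg_i(f_i(x_i)-f_i(x))|\le(G+\sqrt{2LD})r+Lr^2/2\le Gr+D+Lr^2\le6\varepsilon,
\]
and the first term of $\Err$ is at most $7\varepsilon$. Since $\norm{g_i(x_i)-g_i(x)}\le C\norm{x_i-x}+\frac12L_i^g\norm{x_i-x}^2$, the second is at most $\iota+Gr+Lr^2/4\le2\varepsilon$. The last two sum to at most $Gr+Lr^2\le5\varepsilon$.
\end{proof}

Let $\E^t$ denote expectation given the history up to the start of round $t$, before its quotas are drawn. Let $\xi_i^t$ be the indicator that agent $i$ answers in round $t$, and let $\tau_t$ be the number of ticks in that round.

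\begin{lemma}\label{lem:round}
In both implementations, $\E^t\xi_i^t=p$, the conditional covariance matrix of $(\xi_i^t)_i$ is at most $pI_N$, and $\E^te^{\tau_t/(c_0\Lambda)}\le e$ for an absolute constant $c_0\ge1$. The last bound also holds for the number $\tau_T$ of ticks needed to spread $\hat x$.
\end{lemma}
\begin{proof}
\emph{Sampling.} In (a), condition on the sequence of cells in which the coming ticks occur. This fixes when each cell opens the round, and leaves the awake agents independent and uniform within their cells. So the cells produce independent uniform subsets whose sizes are their quotas. In (b), the stages end at stopping times and the iterates do not depend on the routes chosen. The same conclusion therefore holds with the single cell $\cN$.

In a cell $Q$ the indicators are exchangeable with mean $p$. Their covariance matrix has eigenvalue $\operatorname{Var}(b)/|Q|\le p$ on the constant vector, and eigenvalue $p-\E^t\xi_i^t\xi_j^t\le p$, with $i\ne j$, on its orthogonal complement.

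\emph{Duration in (a).} A geometric variable $Z$ with success probability $\pi$ satisfies
\begin{equation}\label{eq:geo}
\E e^{\mu Z}\le\pi/(\pi-\mu)\le e^{2\mu/\pi}\qquad(0\le\mu\le\pi/2).
\end{equation}
For a cell $Q$, let $\tau(Q)$ be the total length of these successive waits: for a tick in each cell on the way down to $Q$, for the quota of $Q$ to be filled, and for a tick in each cell from $Q$ up to the root. A cell closes no later than its first tick after its quota is filled and its children have closed. The first tick of a cell after a given time is a monotone function of that time, so induction up the tree gives $\tau_t\le\max_Q\tau(Q)$.

There are at most $2H+1$ waits for a cell, each with success probability at least $\omega/N$. There are at most $p|Q|+1$ waits for an answer. Each has success probability at least $|Q|/(2N)$, because $b\le\lceil|Q|/2\rceil$. With $\mu=\omega/(4N)$, \eqref{eq:geo} yields
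\[
\E^te^{\mu\tau_t}\le q\,e^{H+2+p\omega}\le e^{12\Lambda\mu}.
\]
As $12\Lambda\mu\ge1$, Jensen's inequality gives the claim for any $c_0\ge12$. Spreading $\hat x$ needs only the downward waits.

\emph{Duration in (b).} We use an expansion argument of the kind familiar from rumor spreading \cite{MS}. Let $I$ be the set of agents that can read a given flooded note, $\nu=|I|$, and $d_j$ the number of neighbors of $j$ outside $I$. The set $I$ contains a closed neighborhood, so $\nu>h$. We claim that
\begin{equation}\label{eq:exp}
\textstyle\sum_{j\in I}\min\{d_j,\nu\}\ge\frac h4\min\{\nu,N-\nu\}.
\end{equation}
If $\nu\ge N/2$, then $d_j\le\nu$ and the definition of $h$ applies to $\cN\setminus I$. Otherwise let $S=\{j\in I:d_j>\nu\}$. The claim is clear if $|S|\ge h/2$. If not, $I'=I\setminus S$ has at least $\nu/2$ elements. At least $h|I'|$ edges leave $I'$, and at most $h|I'|/2$ of them end in $S$. This proves \eqref{eq:exp}.

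When $j\in I$ wakes, $\nu$ grows by $d_j$. The expected decrease of $\Phi=N/\nu-1$ in one tick is therefore
\[
\sum_{j\in I}\frac{d_j}{\nu(\nu+d_j)}\ge\frac1{2\nu^2}\sum_{j\in I}\min\{d_j,\nu\}\ge\frac h{8N}\Phi .
\]
We have $\Phi\le N$, and $\Phi\ge1/N$ unless $I=\cN$. So flooding up to $N$ notes takes more than $k$ ticks with probability at most $N^3e^{-hk/(8N)}$. Given the past, the first and third stages are thus each dominated by $c\ell(1+Z')$, with $Z'$ standard exponential. The same holds for $\tau_T$. The second stage consists of at most $\Lambda/2+1$ geometric waits with success probability at least $1/2$. Together with \eqref{eq:geo}, this proves the claim for large enough $c_0$.
\end{proof}

We turn to the analysis of one round. Define probability measures on $X$ by $\pi_0=\delta_{x^0}$ and $\pi_{t+1}=(1-\alpha_t)\pi_t+\alpha_t\delta_{v^t}$, so that $w^t$ is the mean of $\pi_t$. Let $s_i^t$ be the stored gradients at the start of round $t$, and put
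\[
U_t=\int\avg_i\norm{s_i^t-\nabla F_i(x)}^2\,d\pi_t(x),\qquad\hat F_t(u)=F(x^t)+\ip{\nabla F(x^t),u-x^t}.
\]
The term $U_t$ is modeled on the shift error in the analysis of ADIANA \cite{ADIANA,HHY}, with a measure in place of a random anchor.

\begin{lemma}\label{lem:step}
Fix $u\in X$ and let
\[
\Psi_t=A_t\Big(F(v^t)+\int F\,d\pi_t\Big)+1026M\norm{z^t-u}^2+\frac{a_t^2U_t}{64M}.
\]
Then $\E^t\Psi_{t+1}\le\Psi_t+2a_t\hat F_t(u)$ for $0\le t<T$.
\end{lemma}
\begin{proof}
Let $\mathcal D=D_F(v^t,x^t)+\int D_F(x,x^t)\,d\pi_t(x)$. The noise
\[
\nu^t\triangleq\zeta^t-\nabla F(x^t)=\frac1{pN}\sum_i(\xi_i^t-p)(\nabla F_i(x^t)-s_i^t)
\]
has conditional mean zero. By Lemma \ref{lem:round}, the inequality $4p^2N\ge1$ and \eqref{eq:Fcoco},
\begin{equation}\label{eq:var}
\E^t\norm{\nu^t}^2\le\frac1{pN}\avg_i\norm{\nabla F_i(x^t)-s_i^t}^2\le4p\,(2U_t+4M\mathcal D).
\end{equation}

Next, split $s_i^t-\nabla F_i(v^t)$ at the points $\nabla F_i(x)$ and $\nabla F_i(x^t)$, and integrate over $x\sim\pi_t$. By \eqref{eq:Fcoco}, $\avg_i\norm{s_i^t-\nabla F_i(v^t)}^2\le3U_t+6M\mathcal D$. The measure $\pi_{t+1}$ is known at the start of round $t$, and each $s_i^t$ is replaced by $\nabla F_i(x^t)$ with probability $p$. As $\alpha_t\le p/8$,
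\[
\E^tU_{t+1}\le(1-p)\big[(1+2\alpha_t)U_t+6\alpha_tM\mathcal D\big]+2pM\mathcal D\le(1-\tfrac34p)U_t+\tfrac{11}4pM\mathcal D .
\]
Since $a_{t+1}^2\le(1+\eta)^2a_t^2\le(1+p/6)a_t^2$ and $p\le1/2$, we get $a_{t+1}^2\E^tU_{t+1}\le a_t^2[(1-p/2)U_t+3pM\mathcal D]$. Combining this with \eqref{eq:var} and $a_t^2\le A_t$ gives
\begin{equation}\label{eq:table}
\E^t\Big[\frac{a_t^2\norm{\nu^t}^2}{1024M}+\frac{a_{t+1}^2U_{t+1}}{64M}\Big]\le\frac{a_t^2U_t}{64M}+\eta A_t\mathcal D .
\end{equation}

Write $\delta=z^{t+1}-z^t$, so that $v^{t+1}-x^t=2a_t\delta/A_{t+1}$. Smoothness of $F$ on $X$, $a_t^2\le A_{t+1}$ and $\gamma_t\ge\eta A_t$ give
\begin{align}
A_{t+1}F(v^{t+1})&\le2a_t\hat F_t(z^{t+1})+\gamma_t\hat F_t(v^t)+\eta A_t\hat F_t(w^t)+2M\norm\delta^2\nonumber\\
&\le2a_t\hat F_t(z^{t+1})+\gamma_tF(v^t)+\eta A_t\int F\,d\pi_t-\eta A_t\mathcal D+2M\norm\delta^2 .\label{eq:desc}
\end{align}
The projection in \eqref{eq:upd} satisfies $2a_t\ip{\zeta^t,z^{t+1}-u}\le1026M(\norm{z^t-u}^2-\norm{z^{t+1}-u}^2-\norm\delta^2)$. Also $-2a_t\ip{\nu^t,\delta}\le1024M\norm\delta^2+a_t^2\norm{\nu^t}^2/(1024M)$. Hence
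\begin{align}
2a_t\hat F_t(z^{t+1})+2M\norm\delta^2\le{}&2a_t\hat F_t(u)+1026M\big(\norm{z^t-u}^2-\norm{z^{t+1}-u}^2\big)\nonumber\\
&-2a_t\ip{\nu^t,z^t-u}+\frac{a_t^2\norm{\nu^t}^2}{1024M}.\label{eq:mirror}
\end{align}
Finally, $A_{t+1}\int F\,d\pi_{t+1}=(1-\eta)A_t\int F\,d\pi_t+(A_t-\gamma_t)F(v^t)$. Add this identity to \eqref{eq:desc} and \eqref{eq:mirror}, take $\E^t$, and apply \eqref{eq:table}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
\emph{Growth of $A_t$.} While $A_t\le\eta^{-2}$ it is multiplied by $1+\eta$ in each round. This phase lasts at most $3\eta^{-1}\ln\eta^{-1}$ rounds. Afterwards $\sqrt{A_t}$ grows by at least $1/3$ per round. Since $\eta^{-1}=32\max\{1,N/\Lambda\}$, a large enough $c_1$ ensures $T\ge6\eta^{-1}\ln\eta^{-1}$, and then $A_T\ge(T/6)^2$. The choices of $\beta$ and $T$ also give
\begin{equation}\label{eq:scales}
G\le\beta R,\qquad G^2/\beta\le\beta R^2/T^2\le c\,\epsilon_K(\Lambda).
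\end{equation}

\emph{The final outputs.} By Lemma \ref{lem:smooth}, $\norm{\nabla F(x^0)}\le\sqrt{U_0}\le G+MR\le2MR$. Thus $\Psi_0\le2\hat F_0(u)+1031MR^2$. By convexity, $\Psi_T\ge2A_TF(\hat x)$. Summing Lemma \ref{lem:step} gives, for every fixed $u\in X$,
\begin{equation}\label{eq:sum}
\E F(\hat x)\le\sum_{t<T}\theta_t\E\hat F_t(u)+c\beta R^2/T^2 .
\end{equation}
For $u=x^*$ we have $\hat F_t(u)\le F(x^*)\le\varphi^*/N$. Lemma \ref{lem:transfer} and \eqref{eq:scales} now yield $\E\Err(\bar\bx)\le c\,\epsilon_K(\Lambda)$.

To prove \eqref{eq:gap}, take $u=\avg_ix_i$. The Lagrangian is affine in the multipliers and $\E^t\xi_i^t=p$, so by \eqref{eq:minor},
\[
\tfrac1N\E\cL(\bx,\bar\by,\bar\bl)=\sum_{t<T}\theta_t\E\avg_i\big[\varphi_i(x_i)+\ip{y_i(x^t),g_i(x_i)}-\ip{\nabla F_i(x^t),x_i-u}\big]\ge\sum_{t<T}\theta_t\E\hat F_t(u).
\]
By \eqref{eq:sum} and the inequality $\varepsilon\ge0$ in Lemma \ref{lem:transfer}, this is at least $\varphi^*/N-c\,\epsilon_K(\Lambda)$. On the other hand, $(\cL(\bar\bx,\by,\bl)-\varphi^*)/N$ is at most $\Err(\bar\bx)$ times the factor in parentheses in \eqref{eq:gap}. This proves \eqref{eq:gap}.

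\emph{The state at tick $K$.} By Lemma \ref{lem:round} and Markov's inequality, $\tau_0+\dots+\tau_T$ exceeds $K/2$ with probability at most $e^{T+1-4T}\le e^{-2T}$. Some agent misses all ticks in $(K/2,K]$ with probability at most $Ne^{-K/(2N)}$, which is at most $32/K^2$ when $K\ge12N\ln N$. Outside these two events all outputs are final. Their total probability is at most $c/T^2$, so by \eqref{eq:scales} it remains to show that $\Err(\bar\bx^K)\le c\beta R^2$ always.

Each $\bar x_i^K$ is the image under $\prox_{\rho_i/\beta}$ of a point of $X$. Hence $\rho_i(\bar x_i^K)\le\rho_i(x^*)+2\beta R^2$ and $\norm{\bar x_i^K-x^*}\le2R+\norm{u_i^*}/\beta$. The root mean square $r$ of these distances is at most $3R$. Expanding $f_i$ and $g_i$ at $x^*$, and bounding $\rho_i$ from below through $u_i^*$, shows that each term of $\Err(\bar\bx^K)$ is at most $2\beta R^2+Gr+Lr^2\le14\beta R^2$. \qed

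\begin{remark}\label{rem:limits}
Unlike \cite{AJH}, we allow unbounded domains. In exchange, we take $\nabla f_i$ to be Lipschitz on $\R^n$, and we measure $C$ on $X$ instead of on the domain of $\rho_i$. AD-AVR needs a clique tree or a seed, network-wide constants and a budget $K\ge c_1(\Lambda+N\ln N)$, whereas AD-APD has agent-specific step sizes and no horizon. On some graphs, such as bounded-degree expanders, $\Lambda$ is of order $N\ln N$, a logarithm more than the factor in \cite{AJH}. Our absolute constants are large, and we make no claim about practical performance.
\end{remark}

\section{Lower Bound}\label{sec:low}
We now allow any randomized method of the following kind. At each of its wake-ups, and once before the start, agent $i$ makes at most a fixed number of queries. A query returns either $(f_i,\nabla f_i,g_i,Jg_i)$ at a point of $X$, or a proximal point of $\rho_i$ for any center and step. Messages have unlimited length, and the agents may share random bits and know $(i_k)$.

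Let $d$ be the maximum degree of $\cG$, and let $\Delta\ge1$ be the largest distance between two disjoint sets of at least $N/4$ agents each.

\begin{theorem}\label{thm:low}
Let $\Lambda_*=\sqrt N+N\Delta/d$, $K\ge\Lambda_*+N\ln N$ and $L,G,R,B>0$. For all large enough $n$ and every such method, there is an instance satisfying Assumptions \ref{as:1} and \ref{as:3}, with every $\rho_i$ having domain $X$, on which
\[
\Err(\bar\bx^K)\ge c\,\epsilon_K(\Lambda_*)\quad\text{with probability at least }3/4 .
\]
For synchronous methods that make $K/N\ge\Delta$ iterations, the bound holds with $N\Delta$ in place of $\Lambda_*$.
\end{theorem}

\begin{corollary}
Take a grid of fixed dimension with $q\le N$ vertices and diameter $H$. Replace each vertex by a clique of $\lfloor N/q\rfloor$ or $\lceil N/q\rceil$ agents, and join adjacent cliques completely. Let $\Lambda'=\sqrt N+q(1+H)$. For $K$ at least a constant times $\Lambda'+N\ln N$, the dimension-free minimax expected error is $\Theta(\epsilon_K(\Lambda'))$, and Algorithm \ref{alg} attains it.
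\end{corollary}
\begin{proof}
Taking the cliques as cells gives $\ell=\cO(q(1+H))$. The degree is $\cO(N/q)$. The first and last quarters of the agents along the longest side show that $\Delta=\Omega(1+H)$. Apply Theorems \ref{thm:main} and \ref{thm:low}.
\end{proof}
Chains of cliques already realize every order of $\Lambda'$ between $\sqrt N$ and $N^2$. On graphs with $h=\Omega(d)$, implementation (b) has $\Lambda=\cO(\Lambda_*\ln N)$, and $\Lambda=\cO(\Lambda_*)$ if $d\ge\sqrt N\ln N$. We do not claim that the two bounds match on every graph.

\subsection{Proof of Theorem \ref{thm:low}}
We use a randomly rotated chain with flat regions, as in \cite{WS}, and split it between two groups of agents, as in \cite{AS15,Sca17}. We then bound how fast the random schedule lets the chain be discovered.

\emph{The instances.} Let $x^0=0$ and $g_i\equiv-1$. Choose an integer $m$ and two disjoint groups of $\vartheta N$ agents each. Let $e_1,\dots,e_m$ be a uniformly random orthonormal system and $\sigma=R/\sqrt m$. Write $x_{(0)}=\sigma$ and $x_{(j)}=\ip{e_j,x}$, and define the \emph{links}
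\[
\kappa_j(x)=\big[x_{(j-1)}-x_{(j)}-\sigma/(4m)\big]_+,\qquad1\le j\le m .
\]
Every agent of the first group owns the odd links, every agent of the second owns the even links, and the others own none. Let $\mathbb I_X$ be the indicator function of $X$. With sums over the links owned by $i$, consider
\[
\text{(I)}\ \ f_i=0,\ \ \rho_i=\mathbb I_X+\frac G{2\sqrt{\vartheta m}}\sum\kappa_j;\qquad\qquad\text{(II)}\ \ f_i=\frac L4\sum\kappa_j^2,\ \ \rho_i=\mathbb I_X .
\]
The links of one agent act in orthogonal directions. So in (I) the Lipschitz constants of the $\rho_i$ on $X$ have root mean square at most $G$, and in (II) each $\nabla f_i$ is $L$-Lipschitz. All links vanish at $x^*=\sigma\sum_je_j\in X$. The assumptions therefore hold with $\varphi^*=0$, $\by^*=0$ and $u_i^*=0$.

We may assume that all outputs lie in $X$, since otherwise the error is infinite. Let $u$ be their average. Then $\Err(\bar\bx^K)\ge\frac12\avg_i\varphi_i(u)$. In (I) this follows from the Lipschitz bound. In (II) it follows from $f_i(u)\le2f_i(x)+L\norm{u-x}^2$, which holds for nonnegative $L$-smooth functions. If $|u_{(m)}|\le\sigma/4$, then $\sum_j\kappa_j(u)\ge\sigma/2$, and so
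\begin{equation}\label{eq:low}
\Err(\bar\bx^K)\ge\frac{GR\sqrt\vartheta}{8m}\ \text{ in (I)},\qquad\Err(\bar\bx^K)\ge\frac{LR^2\vartheta}{32m^2}\ \text{ in (II)}.
\end{equation}

\emph{Levels.} An \emph{event} is a tick or an initial computation. For a tick, let $J'$ be the largest level of an earlier event at the same agent or a neighbor. For an initial computation, let $J'=0$. The \emph{level} $J$ of the event is $J'+1$ if its agent owns link $J'+1$, and $J'$ otherwise. Levels depend only on $(i_k)$, and the agent never owns link $J+1$.

Fix a schedule in which all levels up to tick $K$ are less than $m$. Consider the truncated run in which queries at an event of level $J$ are answered using only links $1,\dots,J$. By induction, everything computed at that event depends only on the random bits and $e_1,\dots,e_J$. Let $x\in X$ be a gradient query point or a returned proximal point at the event. For $j>J$, the vector $e_j$ is conditionally uniform on the unit sphere of a subspace of dimension at least $n-m$, so $\E x_{(j)}^2\le R^2/(n-m)$. The same bound holds for $u_{(m)}$. For large $n$, Chebyshev's inequality and a union bound show that, with probability at least $7/8$, all these coordinates are smaller than $\sigma/(8m)$ in absolute value.

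Suppose this happens. The omitted links of the agent have indices at least $J+2$, so they vanish near $x$. They do not change function values or gradients at $x$. Being nonnegative, they do not change the proximal points either. By induction the true run equals the truncated run, and \eqref{eq:low} holds.

It remains to choose the groups and $m$ so that all levels are less than $m$ with probability at least $7/8$. Averaging over $(e_j)$ then gives a fixed instance on which \eqref{eq:low} holds with probability at least $3/4$.

\emph{Two single agents.} Take $\vartheta=1/N$. No level exceeds one plus the number of ticks of the two agents, and this number has mean $2K/N$. By Markov's inequality, $m=\lceil16K/N\rceil+1$ works. Then $\sqrt\vartheta/m\ge c\sqrt N/K$.

\emph{Two distant groups.} Take groups of size $\lceil N/4\rceil$ at distance at least $\Delta$. Let $\nu=\lceil6Kd/N\rceil$ and $m=\lceil\nu/\Delta\rceil+2$. Tracing back an event of level $m$ gives a chain of ticks along which the level is raised to $2,3,\dots,m$, alternately by the two groups. Hence $\cG$ has a walk with at least $(m-2)\Delta\ge\nu$ edges whose vertices wake in order. There are at most $Nd^\nu$ walks with $\nu$ vertices, so this has probability at most
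\[
Nd^\nu\binom K\nu N^{-\nu}\le N\Big(\frac{eKd}{N\nu}\Big)^\nu\le N2^{-\nu}\le\frac18,
\]
where we used $\nu\ge6\ln N$. Since $K\ge N\Delta/d$, we have $m\le10Kd/(N\Delta)$, and so $\sqrt\vartheta/m\ge cN\Delta/(dK)$.

Choosing the better pair of groups and the better of (I) and (II) proves the first claim. In a synchronous method an agent reads only messages from earlier iterations, so the walk has fewer than $K/N$ edges. Taking $\nu=K/N$ proves the second claim. \qed

\begin{thebibliography}{99}
\bibitem{AJH} N. Abolfazli, A. Jalilzadeh, and E. Yazdandoost Hamedani, ``An accelerated asynchronous distributed method for convex constrained optimization problems,'' arXiv:2302.11040, 2023.
\bibitem{AH16} N. S. Aybat and E. Yazdandoost Hamedani, ``A primal-dual method for conic constrained distributed optimization problems,'' \emph{NeurIPS}, 2016.
\bibitem{HA19} E. Yazdandoost Hamedani and N. S. Aybat, ``A decentralized primal-dual method for constrained minimization of a strongly convex function,'' arXiv:1908.11835, 2019.
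\bibitem{LOZ} G. Lan, Y. Ouyang, and Y. Zhou, ``Graph topology invariant gradient and sampling complexity for decentralized and stochastic optimization,'' arXiv:2101.00143, 2021.
\bibitem{AS15} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' \emph{NeurIPS}, 2015.
\bibitem{Sca17} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' \emph{ICML}, 2017.
\bibitem{Sca18} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' \emph{NeurIPS}, 2018.
\bibitem{LZ} G. Lan and Y. Zhou, ``Asynchronous decentralized accelerated stochastic gradient descent,'' arXiv:1809.09258, 2018.
\bibitem{SP} F. Shahriari-Mehr and A. Panahi, ``Asynchronous decentralized optimization with constraints: Achievable speeds of convergence for directed graphs,'' arXiv:2401.03136, 2024.
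\bibitem{EHM} M. Even, H. Hendrikx, and L. Massouli\'e, ``Asynchronous speedup in decentralized optimization,'' arXiv:2106.03585, 2021.
\bibitem{TR} A. Tyurin and P. Richt\'arik, ``On the optimal time complexities in decentralized stochastic asynchronous optimization,'' arXiv:2405.16218, 2024.
\bibitem{WS} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' \emph{NeurIPS}, 2016.
\bibitem{Nes05} Y. Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Math. Program.}, vol. 103, 2005.
\bibitem{Kat} Z. Allen-Zhu, ``Katyusha: The first direct acceleration of stochastic gradient methods,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2018.
\bibitem{MR} K. Mishchenko and P. Richt\'arik, ``A stochastic penalty model for convex and nonconvex optimization with big constraints,'' arXiv:1810.13387, 2018.
\bibitem{LGA} M. Li, P. Grigas, and A. Atamt\"urk, ``New penalized stochastic gradient methods for linearly constrained strongly convex optimization,'' arXiv:2202.07155, 2022.
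\bibitem{GB} Y. Gharehmohammadlou and D. Boob, ``Variance-reduced first-order methods for finite-sum function constrained convex optimization,'' arXiv:2611.00317, 2026.
\bibitem{SAGA} A. Defazio, F. Bach, and S. Lacoste-Julien, ``SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives,'' \emph{NeurIPS}, 2014.
\bibitem{SSNM} K. Zhou, ``Direct acceleration of SAGA using sampled negative momentum,'' arXiv:1806.11048, 2018.
\bibitem{Nes04} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{MS} D. Mosk-Aoyama and D. Shah, ``Fast distributed algorithms for computing separable functions,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{ADIANA} Z. Li, D. Kovalev, X. Qian, and P. Richt\'arik, ``Acceleration for compressed gradient descent in distributed and federated optimization,'' \emph{ICML}, 2020.
\bibitem{HHY} Y. He, X. Huang, and K. Yuan, ``Unbiased compression saves communication in distributed optimization: When and how much?'' arXiv:2305.16297, 2023.
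\end{thebibliography}
\end{document}
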